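\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\ep}{\epsilon}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\qt}{\tilde{q}}
\newcommand{\pt}{\tilde{p}}
\newcommand{\Qt}{\tilde{Q}}
\newcommand{\Ht}{\tilde{H}}
\newcommand{\mc}{\mathcal}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\oor}{\mathrm{o}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\overset{\mathrm{D}}{\to}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{reflist}{\begin{list}{}{\itemsep=1pt \parsep=1pt
  \leftmargin=0.2in \itemindent=-0.2in}\small}{\end{list}}

\begin{document}

\title{A short proof of the limit theorems for quadratic R\'{e}nyi entropy
estimation under $m$-dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
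\maketitle

\begin{abstract}
The quadratic R\'{e}nyi entropy can be estimated by counting the pairs of
observations that lie within distance $\ep$ of each other. K\"{a}llberg,
Leonenko, and Seleznjev proved that, for a stationary $m$-dependent sequence,
this count has a degenerate, Poisson, or normal limit, according to the rate at
which $\ep$ decreases. We give a short self-contained proof of their theorem
under the original assumptions. All three limits follow from one elementary
inequality, which compares the characteristic function of the centered count
with that of a centered Poisson variable of the same variance. The proof uses no
blocking, no limit theorem for $U$-statistics, and no Poisson approximation
theorem.
\end{abstract}

\noindent \emph{AMS 2020 subject classification:} 60F05, 62G05, 62G20, 94A17
\medskip

\noindent \emph{Keywords:} Quadratic R\'{e}nyi entropy, $m$-dependence,
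inter-point distances, centered Poisson approximation, characteristic functions

\section{Introduction}

The quadratic R\'{e}nyi entropy of a distribution with density $p(x)$,
$x\in R^d$, is
\[
h_2:=-\log q_2,\qquad q_2:=\int_{R^d}p(x)^2\,dx .
\]
Two independent observations lie within distance $\ep$ of each other with
probability close to $q_2$ times the volume of an $\ep$-ball. Inference on $q_2$
and $h_2$ can therefore be based on the number $N_n$ of such close pairs in a
sample of size $n$.

For independent samples, limit laws for $N_n$ go back to Silverman and Brown
(1978) and Jammalamadaka and Janson (1986), and they are applied to entropy
estimation by Leonenko and Seleznjev (2010). The extension to stationary
$m$-dependent sequences is Theorem~1 of K\"{a}llberg, Leonenko, and Seleznjev
(2013), cited below as KLS. Their proof is the only one we know. It first
removes the pairs with nearby indices and compares the reduced count with $N_n$.
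The Poisson limit is then obtained from a Stein--Chen bound of Barbour et al.\
(1992). For the normal limit, the sample is cut into separated blocks, the
central limit theorem of Jammalamadaka and Janson (1986) is applied to the
blocks, the discarded terms are controlled by a second variance calculation, and
the block length is sent to infinity. Later results on $U$-statistics of
$m$-dependent sequences (Janson, 2023, Cai et al., 2026, Tsyawo, 2026) concern a
fixed kernel, whereas here the kernel shrinks with $n$.

In this paper we work with $N_n$ itself and treat all regimes at once. A
telescoping sum shows that the characteristic function of $N_n-\Ex N_n$ almost
solves the differential equation of a centered Poisson law. The error involves
only probabilities of one or two close pairs, so the calculation that gives the
variance also bounds the error. The limit is then Poisson if the variance
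converges and normal if it diverges. L\'{e}vy's continuity theorem is the only
result on weak convergence needed for this.

The ingredients have well-known sources. The use of a differential equation for
the characteristic function is due to Tikhomirov (1980). Removing the
neighborhood of one summand and then that of two is the decomposition of Barbour
et al.\ (1989). Eichelsbacher and Redno{\ss} (2023) combine these two ideas for
normal approximation, and theirs is the closest argument known to us. The
telescoping sum and the quantity $S_n$ below come from Poisson approximation
(Chen, 1975, Arratia et al., 1989). Conditional bounds on neighborhood sums, as
in Lemma~\ref{lem:local}, are used by Mikhailov (1991), see also Janson et al.\
(2000, Ch.~6). For centered Poisson approximation, see, e.g.,
\v{C}ekanavi\v{c}ius and Vaitkus (2001) and R\"{o}llin (2005).
Lemma~\ref{lem:two} and the moment calculation are condensed versions of
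arguments in KLS. Our contribution is to combine these devices in
Proposition~\ref{prop:cf} and to observe that this one bound gives the whole
theorem. None of the results just mentioned is assumed in the proofs.

We keep the notation of KLS where possible. Let $\{X_i\}_{i=1}^\infty$ be a
strictly stationary sequence of random $d$-vectors with marginal density $p(x)$.
It is assumed to be $m$-dependent, that is, $\{X_i\}_{i\le k}$ and
$\{X_i\}_{i>k+m}$ are independent for every $k$. Let $\ep=\ep(n)\to0$ as
$n\to\infty$, and let $b=b_1(d)\ep^d$ be the volume of a Euclidean ball of
radius $\ep$. Put
\[
p_{X,\ep}(x):=P(\|X_1-x\|\le\ep),\qquad q_{2,\ep}:=\Ex p_{X,\ep}(X_1).
\]
The letters $\alpha,\beta,\gamma$ denote \emph{pairs}, i.e., two-element sets of
positive integers. In sums they range over the pairs in $\{1,\ldots,n\}$. Write
\[
I_{\{i,j\}}:=I(\|X_i-X_j\|\le\ep),\quad \theta_\alpha:=\Ex I_\alpha,\quad
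N_n:=\sum_\alpha I_\alpha,\quad \mu_n:=\Ex N_n,\quad \sigma_n^2:=\Var(N_n).
\]
For finite index sets $A$ and $B$, let $X_A:=(X_i)_{i\in A}$, and write $A\sim B$
if $|i-j|\le m$ for some $i\in A$, $j\in B$. Then
\begin{equation}\label{eq:indep}
X_A \mbox{ and } X_B \mbox{ are independent whenever } A\not\sim B.
\end{equation}
Indeed, cutting $A\cup B$ at the gaps longer than $m$ gives mutually independent
groups of observations, each indexed within $A$ or within $B$. A sum
$\sum_{\alpha\sim\beta}$ runs over ordered couples $(\alpha,\beta)$, including
those with $\alpha=\beta$. The norm of $L_s(R^d)$ is $\|\cdot\|_s$, and $\dto$
means convergence in distribution.

Section~\ref{sec:main} states the results for $N_n$ and for the estimators of
$q_2$ and $h_2$. Section~\ref{sec:app} recalls two of their uses. The proofs are
in Section~\ref{sec:proofs}.

\section{Main results}\label{sec:main}

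The assumption on the sequence is that of KLS.

\begin{enumerate}
\item[$\mc A$.] We have $p\in L_3(R^d)$. For all distinct positive integers
$t_1,\ldots,t_4$, the vector $(X_{t_1},\ldots,X_{t_4})$ has a density
$p_{\mathbf t}$, $\mathbf t=(t_1,\ldots,t_4)$, and
\[
g_{\mathbf t}(x_1,x_2):=\left(\int_{R^{2d}}p_{\mathbf t}(x_1,x_2,x_3,x_4)^2\,
dx_3dx_4\right)^{1/2}\in L_1(R^{2d}).
\]
\end{enumerate}
Since $\Ex p(X_1)^2=\|p\|_3^3<\infty$ under $\mc A$, we can define
\[
\zeta_{1,m}:=\sum_{|h|\le m}\Cov\big(p(X_1),p(X_{1+|h|})\big)
=\lim_{n\to\infty}\frac1n\Var\Big(\sum_{i=1}^np(X_i)\Big)\ge0 .
\]

\subsection{Asymptotic distribution of the number of close pairs}

Two quantities control the approximation error:
\[
S_n:=\sum_{\alpha\sim\beta}\theta_\alpha\theta_\beta
+\sum_{\alpha\sim\beta,\ \alpha\ne\beta}\Ex I_\alpha I_\beta,
\qquad
D_n:=4(2m+1)\Big(4(4m+1)+n\sup_x p_{X,\ep}(x)\Big).
\]
We estimate them together with the mean and the variance.

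\begin{proposition}\label{prop:mom}
Under $\mc A$, as $n\to\infty$, we have $q_{2,\ep}/b\to q_2$ and
\begin{align*}
\mu_n&=\binom n2q_{2,\ep}+\oor(nb^{1/2}), &
\sigma_n^2&=\mu_n+(\zeta_{1,m}+\oor(1))\,n^3b^2+\oor(n^2b),\\
D_n&=\Or(1)+\oor(nb^{1/2}), &
S_n&=\Or(n^3b^2)+\oor(n^2b).
\end{align*}
\end{proposition}

The next inequality holds for every $n\ge2$ and $\ep>0$ and does not require
$\mc A$.

\begin{proposition}\label{prop:cf}
For $|t|\le\pi$,
\[
\Big|\Ex e^{\ii t(N_n-\mu_n)}-\exp\{\sigma_n^2(e^{\ii t}-1-\ii t)\}\Big|
\le D_nS_n|t|^3 .
\]
\end{proposition}

Together, the two propositions give the main theorem.

\begin{theorem}[KLS, Theorem 1]\label{th:main}
Assume $\mc A$.
\begin{itemize}
\item[(i)] If $n^2\ep^d\to0$, then $N_n\dto0$.
\item[(ii)] If $n^2\ep^d\to a\in(0,\infty)$, then
$\mu_n\to\mu:=\frac12b_1(d)q_2a$ and $N_n\dto Po(\mu)$.
\item[(iii)] Let $n^2\ep^d\to\infty$ and $n\ep^d\to a\in[0,\infty]$, with
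$\zeta_{1,m}>0$ in the case $a=\infty$. Then
\[
(N_n-\mu_n)/\sigma_n\dto N(0,1).
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 1.} The proof of \textit{(iii)} does not use the
existence of the limit $a$. Besides $n^2\ep^d\to\infty$, it needs only that
$\zeta_{1,m}>0$ or that $n\ep^d$ is bounded.

\subsection{Estimation of the quadratic functional and the entropy}

The estimators of $q_2$ and $h_2$ are
\[
\Qt_n:=\binom n2^{-1}b^{-1}N_n,\qquad \Ht_n:=-\log\max(\Qt_n,1/n).
\]
Put $\qt_{2,\ep}:=q_{2,\ep}/b$, $\tilde h_{2,\ep}:=-\log\qt_{2,\ep}$, and
$\nu:=2q_2/b_1(d)$. Rescaling Theorem~\ref{th:main}\textit{(iii)} gives the
following, where $\nu/\infty=0$.

\begin{theorem}[KLS, Theorem 3]\label{th:est}
Let the conditions of Theorem~\ref{th:main}(iii) hold.
\begin{itemize}
\item[(i)] If $a>0$, then both $\sqrt n(\Qt_n-\qt_{2,\ep})$ and
$\sqrt n\,\Qt_n(\Ht_n-\tilde h_{2,\ep})$ converge in distribution to
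$N(0,\nu/a+4\zeta_{1,m})$.
\item[(ii)] If $a=0$, then both $n\ep^{d/2}(\Qt_n-\qt_{2,\ep})$ and
$n\ep^{d/2}\Qt_n(\Ht_n-\tilde h_{2,\ep})$ converge in distribution to
$N(0,\nu)$.
\end{itemize}
\end{theorem}

\section{Applications}\label{sec:app}

Both applications below are due to KLS. That paper also treats bias, estimation
of $\zeta_{1,m}$, consistency under weaker assumptions, and goodness of fit,
which we do not revisit.
\medskip

\noindent\emph{$\ep$-Keys.} Let $X_i$ consist of $d$ attributes of the $i$th
record in a database. These attributes form an $\ep$-key if $N_n=0$. In the
setting of Theorem~\ref{th:main}\textit{(ii)}, the probability of this event
tends to $e^{-\mu}$.
\medskip

\noindent\emph{Confidence intervals.} In the setting of
Theorem~\ref{th:est}\textit{(ii)}, replacing $\nu$ by its consistent estimator
$2\Qt_n/b_1(d)$ gives $\sqrt{N_n}\,(\Ht_n-\tilde h_{2,\ep})\dto N(0,1)$. The
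resulting intervals require no knowledge of $m$.

\section{Proofs}\label{sec:proofs}

We begin with two lemmas. For $A\subseteq\{1,\ldots,n\}$, let
$Z_A:=\sum_{\gamma:\,\gamma\sim A}I_\gamma$.

\begin{lemma}\label{lem:local}
The variable $N_n-Z_A$ is independent of $X_A$. If $A$ has at most four
elements, then $\Ex(Z_A\mid X_A)\le D_n$.
\end{lemma}

\noindent\textit{Proof.} The first claim follows from \eqref{eq:indep}. Every
$\gamma\sim A$ has the form $\{i,j\}$ with $i$ within distance $m$ of $A$, which
leaves at most $4(2m+1)$ values of $i$. Fix such an $i$. At most $4(4m+1)$ values
of $j$ lie within distance $2m$ of $A$, and for these we use $I_\gamma\le1$. For
every other $j$, the vector $X_j$ is independent of $(X_A,X_i)$, so
$\Ex(I_\gamma\mid X_A)\le\sup_xp_{X,\ep}(x)$. \hfill$\Box$

\begin{lemma}\label{lem:two}
Let $\delta:=\sup_{\alpha\ne\beta}\Ex I_\alpha I_\beta$, where $\alpha$ and
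$\beta$ range over all pairs of positive integers. Then
$\theta_\alpha\le\delta^{1/2}$ for every $\alpha$. Under $\mc A$, we have
$\delta=\oor(b)$ as $\ep\to0$.
\end{lemma}

\noindent\textit{Proof.} If $\beta$ is a distant translate of $\alpha$, then
$\theta_\alpha^2=\Ex I_\alpha I_\beta\le\delta$.

Given any $\alpha\ne\beta$, pick $t_3\in\alpha\setminus\beta$ and
$t_4\in\beta\setminus\alpha$, and complete them to four distinct indices with
$\alpha\cup\beta\subseteq\{t_1,\ldots,t_4\}$. When $(X_{t_1},X_{t_2})=(x_1,x_2)$,
the event $I_\alpha I_\beta=1$ confines $(X_{t_3},X_{t_4})$ to a product
$G=G(x_1,x_2)$ of two $\ep$-balls, which has volume $b^2$. By the
Cauchy--Schwarz inequality,
\[
\Ex I_\alpha I_\beta\le b\int_{R^{2d}}\left(\int_G
p_{\mathbf t}(x_1,x_2,x_3,x_4)^2\,dx_3dx_4\right)^{1/2}dx_1dx_2 .
\]
The outer integrand is at most $g_{\mathbf t}$ and tends to zero wherever
$g_{\mathbf t}$ is finite. So $\Ex I_\alpha I_\beta=\oor(b)$ by dominated
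convergence. Only finitely many couples $(\alpha,\beta)$ need be considered,
since the law of $X_{\alpha\cup\beta}$ is unchanged when the least index is
shifted to $1$ and all gaps longer than $m$ are set to $m+1$. \hfill$\Box$
\bigskip

\noindent\textit{Proof of Proposition \ref{prop:mom}.} H\"{o}lder's inequality
gives $p_{X,\ep}(x)\le\|p\|_3\,b^{2/3}$, which proves the claim for $D_n$. The
ball averages $\pt:=p_{X,\ep}/b$ converge to $p$ in $L_3(R^d)$, because
translation is continuous in that space. Hence, again by H\"{o}lder's inequality,
\begin{equation}\label{eq:L2}
\Ex\big(\pt(X_1)-p(X_1)\big)^2\le\|\pt-p\|_3^2\,\|p\|_3\to0 .
\end{equation}
In particular, $q_{2,\ep}/b=\Ex\pt(X_1)\to q_2$. We have
$\theta_\alpha=q_{2,\ep}$ for all but at most $mn$ pairs in $\{1,\ldots,n\}$, so
the claim for $\mu_n$ follows from Lemma~\ref{lem:two}.

Both $S_n$ and $\sigma_n^2=\sum_{\alpha\sim\beta}(\Ex I_\alpha I_\beta-
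\theta_\alpha\theta_\beta)$ are sums over couples of the form $\alpha=\{i,k\}$,
$\beta=\{j,l\}$ with $|i-j|\le m$. Call such a couple \emph{regular} if
$|k-l|>m$ and $\{k,l\}\not\sim\{i,j\}$. A regular couple has $\alpha\ne\beta$ and
determines $(i,j,k,l)$. For each of the $2m+1$ values of $h=j-i$, there are at
most $n^3$ choices of $(i,k,l)$, and $n^3+\Or(n^2)$ of them are regular.

For a regular couple, $X_k$, $X_l$, and $(X_i,X_j)$ are independent, so
\[
\Ex I_\alpha I_\beta=b^2\,\Ex\pt(X_1)\pt(X_{1+|h|}),\qquad
\theta_\alpha\theta_\beta=b^2\,(\Ex\pt(X_1))^2 .
\]
By \eqref{eq:L2}, the regular couples contribute $(\zeta_{1,m}+\oor(1))n^3b^2$ to
$\sigma_n^2$ and $\Or(n^3b^2)$ to $S_n$. Among the $\Or(n^2)$ other couples, the
terms $\Ex I_\alpha^2$ contribute $\mu_n$ to $\sigma_n^2$ and do not occur in
$S_n$. By Lemma~\ref{lem:two}, each remaining term $\Ex I_\alpha I_\beta$ or
$\theta_\alpha\theta_\beta$ is at most $\delta$, so their total is $\oor(n^2b)$.
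\hfill$\Box$
\bigskip

\noindent\textit{Proof of Proposition \ref{prop:cf}.} We drop the subscript $n$.
Put $z:=e^{\ii t}$ and $\xi_{\alpha\beta}:=(I_\alpha-\theta_\alpha)I_\beta$, so
that $\sigma^2=\sum_{\alpha\sim\beta}\Ex\xi_{\alpha\beta}$.

Fix $\alpha$. Delete from $N$ the summands $I_\beta$, $\beta\sim\alpha$, one at a
time in a fixed order, \emph{with $I_\alpha$ last}. Let $N_{\alpha\beta}$ be the
sum left just after $I_\beta$ is deleted. Since $I_\beta$ is $0$ or $1$,
\[
z^N-z^{N-Z_\alpha}=(z-1)\sum_{\beta:\,\beta\sim\alpha}I_\beta\,z^{N_{\alpha\beta}} .
\]
Multiply by $I_\alpha-\theta_\alpha$, which has mean zero and is independent of
$N-Z_\alpha$. Taking expectations and summing over $\alpha$, we get
\begin{equation}\label{eq:id}
\Ex\big[(N-\mu)z^N\big]-\sigma^2(z-1)\Ex z^N
=(z-1)\sum_{\alpha\sim\beta}R_{\alpha\beta},
\end{equation}
where $R_{\alpha\beta}:=\Ex[\xi_{\alpha\beta}z^{N_{\alpha\beta}}]
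-\Ex\xi_{\alpha\beta}\,\Ex z^N$. The variable $W:=N-Z_{\alpha\cup\beta}$ is
independent of $\xi_{\alpha\beta}$, and therefore
\[
R_{\alpha\beta}=\Ex\big[\xi_{\alpha\beta}(z^{N_{\alpha\beta}}-z^W)\big]
-\Ex\xi_{\alpha\beta}\;\Ex(z^N-z^W).
\]
As $W\le N_{\alpha\beta}\le N$, both differences in parentheses have modulus at
most $|t|Z_{\alpha\cup\beta}$. For $\beta\ne\alpha$, conditioning on
$X_{\alpha\cup\beta}$ and using Lemma~\ref{lem:local} gives
\[
|R_{\alpha\beta}|\le2|t|D\,\Ex|\xi_{\alpha\beta}|
\le2|t|D\,(\Ex I_\alpha I_\beta+\theta_\alpha\theta_\beta).
\]
For $\beta=\alpha$, the first difference vanishes because $I_\alpha$ was deleted
last. Thus
\[
|R_{\alpha\alpha}|\le|t|\,\theta_\alpha\Ex Z_\alpha
=|t|\sum_{\gamma:\,\gamma\sim\alpha}\theta_\alpha\theta_\gamma .
\]
Since $D\ge1$ and $|z-1|\le|t|$, the modulus of \eqref{eq:id} is at most
$3DSt^2$.

In terms of $\varphi(t):=\Ex e^{\ii t(N-\mu)}$ and
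$\psi(t):=\sigma^2(e^{\ii t}-1-\ii t)$, this says that
$|\varphi'(t)-\psi'(t)\varphi(t)|\le3DSt^2$. Integrating the derivative of
$\varphi e^{-\psi}$ yields
\[
\varphi(t)-e^{\psi(t)}
=\int_0^te^{\psi(t)-\psi(s)}\big(\varphi'(s)-\psi'(s)\varphi(s)\big)\,ds .
\]
For $|s|\le|t|\le\pi$, we have
$|e^{\psi(t)-\psi(s)}|=e^{\sigma^2(\cos t-\cos s)}\le1$. Hence the integral has
modulus at most $DS|t|^3$. \hfill$\Box$
\bigskip

\noindent\textit{Proof of Theorem \ref{th:main}.} \textit{(i), (ii)} Let
$n^2\ep^d\to a\in[0,\infty)$ and $\mu=\frac12b_1(d)q_2a$. Then $n^2b$ is bounded
and $n^3b^2\to0$. Proposition~\ref{prop:mom} gives $\mu_n\to\mu$,
$\sigma_n^2\to\mu$, $D_n=\Or(1)$, and $S_n\to0$. By Proposition~\ref{prop:cf},
\[
\Ex e^{\ii tN_n}\to\exp\{\mu(e^{\ii t}-1)\}
\]
for $|t|\le\pi$, and by periodicity for all $t$. The continuity theorem gives
$N_n\dto Po(\mu)$, where $Po(0)$ is the point mass at zero.
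\medskip

\noindent\textit{(iii)} Now $n^2b\to\infty$, and either $\zeta_{1,m}>0$, or
$\zeta_{1,m}=0$ and $n^3b^2=\Or(n^2b)$. In both cases Proposition~\ref{prop:mom}
gives
\begin{equation}\label{eq:var}
\sigma_n^2=(1+\oor(1))\big(\tfrac12q_2n^2b+\zeta_{1,m}n^3b^2\big)
\quad\mbox{and}\quad n^2b+n^3b^2=\Or(\sigma_n^2).
\end{equation}
Consequently $\sigma_n\to\infty$, $D_n=\oor(\sigma_n)$, and
$S_n=\Or(\sigma_n^2)$. For fixed real $u$, Proposition~\ref{prop:cf} with
$t=u/\sigma_n$ shows that
\[
\Ex e^{\ii u(N_n-\mu_n)/\sigma_n}
=\exp\{\sigma_n^2(e^{\ii u/\sigma_n}-1-\ii u/\sigma_n)\}+\oor(1)\to e^{-u^2/2},
\]
and the continuity theorem applies again. \hfill$\Box$
\bigskip

\noindent\textit{Proof of Theorem \ref{th:est}.} Put
$v_n:=\binom n2^{-1}b^{-1}\sigma_n$. By Proposition~\ref{prop:mom} and
\eqref{eq:var}, we have $\mu_n-\binom n2q_{2,\ep}=\oor(\sigma_n)$. Hence
Theorem~\ref{th:main}\textit{(iii)} and \eqref{eq:var} give
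\[
\frac{\Qt_n-\qt_{2,\ep}}{v_n}\dto N(0,1),\qquad
v_n^2=(1+\oor(1))\Big(\frac{\nu}{n^2\ep^d}+\frac{4\zeta_{1,m}}{n}\Big).
\]
Here $nv_n^2\to\nu/a+4\zeta_{1,m}$ if $a>0$, and $n^2\ep^dv_n^2\to\nu$ if $a=0$.
This proves the claims for $\Qt_n$. Since $v_n\to0$ and $\qt_{2,\ep}\to q_2>0$,
also $\Qt_n\to q_2$ in probability. With probability tending to one, therefore,
$\Ht_n=-\log\Qt_n$, and by the mean value theorem
\[
\Qt_n(\Ht_n-\tilde h_{2,\ep})=-(\Qt_n/\eta_n)(\Qt_n-\qt_{2,\ep})
\]
for some $\eta_n$ between $\Qt_n$ and $\qt_{2,\ep}$. As $\Qt_n/\eta_n\to1$ in
probability, the claims for $\Ht_n$ follow from Slutsky's theorem and the
symmetry of the normal law. \hfill$\Box$

\bigskip
\noindent{\large\textbf{References}}

\begin{reflist}

\item Arratia, R., Goldstein, L., Gordon, L.\ (1989), `Two moments suffice for
Poisson approximations: the Chen--Stein method', {\it Ann.\ Probab.}, 17, 9--25.

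\item Barbour, A.D., Holst, L., Janson, S.\ (1992), {\it Poisson Approximation},
Oxford: Oxford University Press.

\item Barbour, A.D., Karo\'{n}ski, M., Ruci\'{n}ski, A.\ (1989), `A central limit
theorem for decomposable random variables with applications to random graphs',
{\it J.\ Combin.\ Theory Ser.\ B}, 47, 125--145.

\item Cai, Z.-J., Shao, Q.-M., Zhang, Z.-S.\ (2026), `Refined Berry--Esseen
bounds under local dependence', preprint arXiv:2602.02217.

\item \v{C}ekanavi\v{c}ius, V., Vaitkus, P.\ (2001), `Centered Poisson
approximation via Stein's method', {\it Lithuanian Math.\ J.}, 41, 319--329.

\item Chen, L.H.Y.\ (1975), `Poisson approximation for dependent trials',
{\it Ann.\ Probab.}, 3, 534--545.

\item Eichelsbacher, P., Redno{\ss}, B.\ (2023), `Kolmogorov bounds for
decomposable random variables and subgraph counting by the Stein--Tikhomirov
method', {\it Bernoulli}, 29, see also arXiv:2107.03775.

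\item Jammalamadaka, S.R., Janson, S.\ (1986), `Limit theorems for a triangular
scheme of $U$-statistics with applications to inter-point distances',
{\it Ann.\ Probab.}, 14, 1347--1358.

\item Janson, S.\ (2023), `Asymptotic normality for $m$-dependent and constrained
$U$-statistics, with applications to pattern matching in random strings and
permutations', {\it Adv.\ Appl.\ Probab.}, 55, 841--894.

\item Janson, S., {\L}uczak, T., Ruci\'{n}ski, A.\ (2000), {\it Random Graphs},
New York: Wiley.

\item K\"{a}llberg, D., Leonenko, N., Seleznjev, O.\ (2013), `Statistical
estimation of quadratic R\'{e}nyi entropy for a stationary $m$-dependent
sequence', arXiv:1303.1743.

\item Leonenko, N., Seleznjev, O.\ (2010), `Statistical inference for the
$\ep$-entropy and the quadratic R\'{e}nyi entropy', {\it J.\ Multivariate Anal.},
101, 1981--1994.

\item Mikhailov, V.G.\ (1991), `On a theorem of Janson', {\it Theory Probab.\
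Appl.}, 36, 173--176.

\item R\"{o}llin, A.\ (2005), `Approximation of sums of conditionally independent
variables by the translated Poisson distribution', {\it Bernoulli}, 11,
1115--1128.

\item Silverman, B., Brown, T.\ (1978), `Short distances, flat triangles and
Poisson limits', {\it J.\ Appl.\ Probab.}, 15, 815--825.

\item Tikhomirov, A.N.\ (1980), `On the convergence rate in the central limit
theorem for weakly dependent random variables', {\it Theory Probab.\ Appl.}, 25,
790--809.

\item Tsyawo, E.S.\ (2026), `Limit theory for $U$-statistics under clustered and
weakly dependent data', preprint arXiv:2608.18443.

\end{reflist}

\end{document}
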